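\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\MM}{\mathscr M}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Stability of bulk statistics for biregular bipartite graphs]{A Short Proof of the Stability of Bulk Correlation Statistics of Random Biregular Bipartite Graphs}
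\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study uniformly random $(d_b,d_w)$-regular bipartite graphs with $M$ black and $N$ white vertices, where $M/N\geq1$ is bounded and $N^{\tau}\leq d_b\leq N^{2/3-\tau}$. A theorem of K.~Yang says that the bulk correlation statistics of the normalized adjacency matrix, and of its covariance matrix, are unchanged by a short run of a constrained Dyson Brownian motion. When the noise is normalized to match the graph, we give a short self-contained proof from one integration by parts formula. It takes no local law as input, works at fixed energy and gives a rate. An appendix treats the unmatched normalization printed in Yang's paper, at energies inside the limiting spectrum, using a theorem of Bourgade and Huang.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Local eigenvalue statistics of large random matrices are expected to depend only on the symmetry class. The usual proof of this for a given ensemble has three parts:
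\begin{itemize}
\item Step 1: a local law for the Green's function.
\item Step 2: stability of the local statistics under a short run of Dyson Brownian motion (DBM).
\item Step 3: relaxation of DBM to the Gaussian statistics within that time.
\end{itemize}
Bauerschmidt, Huang, Knowles and Yau \cite{BHKY} carried out Step 2 for random regular graphs, starting from the local law of \cite{BKY}. Yang adapted the program to biregular bipartite graphs in \cite{Y1,Y2,Y3}, and Step 2 is the main theorem of \cite{Y2}. Its proof compares DBM with a jump process of switchings and bounds five remainders by moment estimates for the adjacency matrix. The Green's function is controlled through the local laws of \cite{Y1,Y3}, free convolution and the eigenvector moment flow. A cited comparison theorem then leads to correlation functions.

More recently, Bourgade and Huang \cite{BH} showed that loop equations characterize the sine process. Together with a local law, this gives bulk universality for regular graphs of degree $(\log N)^{24}\ll d\leq N^{1/2}$. Fixed degrees were settled in \cite{HHW,O}. These graph results concern the non-bipartite model.

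In this paper we obtain Step 2 without Step 1. We show that the normalized matrix $H$ of the graph, at every time $t$ of the flow, satisfies
\[
\E[H_{ij}f(H)]=v_t\,\E[\partial_{ij}f(H)]+O\big(N^{-1}d_w^{-1/2}\big)\times(\text{second derivatives of }f)
\]
with an explicit number $v_t$. This is the estimate one has for a sparse matrix with independent entries. It follows from one involution, and it is the only place where the law of the graph is used. Applied to the Green's function, it bounds the entries of that function at all times, which is all the spectral information we need. Applied to an eigenvalue statistic, it bounds the time derivative of the expectation.

When $M\neq N$, two different normalizations appear in \cite{Y2}; see Remark \ref{rem:norm}. Sections 2--5 treat the one used in the proof there, and assume only It\^o's formula, Gaussian integration by parts and the Cauchy--Pompeiu formula. The other normalization dilates the spectrum. For it we do not have a self-contained proof, and the appendix combines our formula with \cite{BH}.

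\subsection{Acknowledgements of earlier ideas}
The constrained flow and its link with switchings come from \cite{BHKY,Y2}, and differentiating an observable along the flow goes back to \cite{BY}. Lemma \ref{lem:exchange} is a version of Cook's shuffling coupling \cite{C}, and \eqref{eq:exact} is related to the size-biased couplings of \cite{CGJ}. Approximate integration by parts for independent entries is classical \cite{KKP}. Versions for regular graphs, based on switchings, appear in \cite{BHKY2,He}. Section 4 uses recursive moment estimates as in \cite{LS,HKR,He} and the induction on scales of \cite{BKY}. Our contribution is the form and proof of Proposition \ref{prop:ibp}, whose main term carries no adjacency weights, and the observation that it suffices.

\subsection{Notation}
We fix $\tau,\kappa\in(0,1)$ and $C_0\geq1$, take $N$ large, and always assume
\begin{align}
N\leq M\leq C_0N,\qquad Md_b=Nd_w,\qquad N^\tau\leq d_b\leq N/2. \label{eq:standing}
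\end{align}
We put $d=d_w$, $p=d_b/N$ and $\gamma=N/M$. The letters $i,k$ denote black vertices (rows), $j,l$ white vertices (columns), and the indices $x,y$ vertices of either color. For a matrix $Y$ we set $\|Y\|_1=\sum|Y_{ij}|$. Constants in $O(\cdot)$ and $\lesssim$ depend only on fixed parameters, and never on time, energy or indices.

\section{The constrained flow and the main result}
\subsection{Brownian motion on matrices with zero line sums}
Let $\Omega$ be the set of $M\times N$ zero-one matrices with row sums $d_b$ and column sums $d_w$, and let $A$ be uniform on $\Omega$. Let $\MM$ be the space of real $M\times N$ matrices whose rows and columns sum to zero. The orthogonal projection onto $\MM$ of the matrix unit $e_ie_j^*$ is
\[
U^{ij}=(e_i-M^{-1}\mathbf 1)(e_j-N^{-1}\mathbf 1)^*.
\]
We write $\partial_{ij}$ for the derivative in the direction $U^{ij}$. The derivative in a direction $Y\in\MM$ is then $\sum Y_{ij}\partial_{ij}$, and
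\begin{align}
\sum_i\partial_{ij}=\sum_j\partial_{ij}=0. \label{eq:zerosum}
\end{align}
Standard Brownian motion on $\MM$ is $\mathbf B=\sum B_{ij}U^{ij}$, with independent scalar Brownian motions $B_{ij}$. For a parameter $v\in[1/M,1/N]$, the flow is
\begin{align}
\dd H(t)=\sqrt v\,\dd\mathbf B(t)-\tfrac12H(t)\,\dd t,\qquad H_{ij}(0)=d^{-1/2}(A_{ij}-p), \label{eq:flow}
\end{align}
with $\mathbf B$ independent of $A$. By It\^o's formula its generator is
\begin{align}
\mathscr L=\frac12\sum_{i,j}\big(v\,\partial_{ij}^2-H_{ij}\partial_{ij}\big). \label{eq:generator}
\end{align}
To $H\in\MM$ we attach its linearization and its covariance matrix,
\[
X=\begin{pmatrix}0&H\\H^*&0\end{pmatrix},\qquad X_*=H^*H.
\]

\begin{remark}\label{rem:norm}
The entries of $H(0)$ have variance $(1-p)/M$, so the noise that matches the graph is $v=1/M$. Multiplying this process by $\sqrt{M/N}$ gives the process with initial factor $d_b^{-1/2}$ and noise $N^{-1/2}\dd\mathbf B$, which is the scaling used to compare generators in \cite{Y2}. The definitions printed in \cite{Y2} instead combine $d_w^{-1/2}$ with $v=1/N$. For $M=N$ there is no difference. If $M/N\to\alpha>1$ and $p\to0$, the printed choice makes $N^{-1}\E\Tr X_*(t)$ grow at initial rate $\alpha-1+o(1)$, so the spectrum is dilated by many spacings once $t\gg1/N$. We treat both choices.
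\end{remark}

\subsection{Switchings}
A \emph{switching} takes one element of $\Omega$ to another by adding a matrix
\[
\xi_{ij}^{kl}=(e_i-e_k)(e_j-e_l)^*\in\MM,\qquad i\neq k,\quad j\neq l.
\]
Note that $\|\xi_{ij}^{kl}\|_1=4$. We need one combinatorial fact.

\begin{lemma}\label{lem:exchange}
Fix two rows $k,k'$ and a set $I$ of columns. One can couple $A$ with a uniform element $A'$ of $\Omega$ so that $A'$ is obtained from $A$ by at most $|I|$ switchings and, on the columns in $I$, equals $A$ with rows $k$ and $k'$ interchanged. The same holds with the roles of rows and columns reversed.
\end{lemma}

\begin{proof}
The two rows have equal sums. Hence the columns in which they read $(1,0)$ and those in which they read $(0,1)$ are equal in number, say $m$. Choose uniformly one of the $m!$ perfect matchings $\pi$ between these two sets. For each pair of $\pi$ that meets $I$, interchange the entries of rows $k,k'$ in both columns of the pair. Each such move is a switching; call the result $A'$. As a set of unordered pairs, $\pi$ is also an admissible matching for $A'$. The map $(A,\pi)\mapsto(A',\pi)$ is an involution that preserves the probability $1/(|\Omega|\,m!)$, so $A'$ is uniform.
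\end{proof}

\subsection{The main result: stability of correlation statistics}
For a symmetric matrix $T$ with eigenvalues $\lambda_a$, an energy $E$ and $\varphi\in C_c^\infty(\R^n)$, set
\[
\Sigma_{\varphi,E}(T)=\sum_{a_1,\dots,a_n\ \mathrm{distinct}}\varphi\big(N(\lambda_{a_1}-E),\dots,N(\lambda_{a_n}-E)\big).
\]

\begin{definition}\label{def:coincide}
The \emph{averaged correlation statistics} of two ensembles $T_1,T_2$ \emph{coincide at} $E_0$ if, for all $n$, all $\varphi\in C_c^\infty(\R^n)$ and $b=N^{-1+c}$ with any fixed $c\in(0,1)$,
\[
\frac1{2b}\int_{E_0-b}^{E_0+b}\big(\E\Sigma_{\varphi,E}(T_1)-\E\Sigma_{\varphi,E}(T_2)\big)\,\dd E\longrightarrow0.
\]
\end{definition}

In \cite{Y2} this is written with $n$-point correlation functions. That form differs from ours by a bounded combinatorial factor and by rescaling the argument of $\varphi$ with the limiting density at $E_0$. Our estimates are uniform under rescalings by factors of order one. The limiting density of $X_*$ is the Marchenko--Pastur density on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt\gamma)^2$.

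\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing} and $d_b\leq N^{2/3-\tau}$, and put $D=d_b\wedge(N^2/d_b^3)$. Fix $\zeta>0$ and let $0\leq t\leq N^{-1-\zeta}D^{1/2}$. The averaged correlation statistics of $X(0)$ and $X(t)$ coincide at $E_0$, and those of $X_*(0)$ and $X_*(t)$ coincide at $E_0^2$, in each of the following cases:
\begin{itemize}
\item[(i)] $v=1/M$ and $\kappa\leq|E_0|\leq1/\kappa$;
\item[(ii)] $v\in[1/M,1/N]$ and $\lambda_-+\kappa\leq E_0^2\leq\lambda_+-\kappa$.
\end{itemize}
\end{theorem}

This is the main theorem of \cite{Y2} in its two normalizations. Case (i) includes every energy considered there. Case (ii) includes those at which the limiting density stays positive; at the others, rescaling by that density is undefined. We prove (ii) in the appendix, and deduce (i) from the following stronger estimate.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:standing} and $v=1/M$, and fix $\e>0$. For $t\geq0$, $\kappa\leq|E|\leq1/\kappa$ and $\varphi\in C_c^\infty(\R^n)$,
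\[
\big|\E\Sigma_{\varphi,E}(X(t))-\E\Sigma_{\varphi,E}(X(0))\big|\lesssim tN^{1+\e}\Big(\frac1{\sqrt{d_b}}+\frac{d_b}N\Big).
\]
The same holds for $X_*$. The estimate is uniform over test functions with bounded support and bounded $C^{5n}$ norm.
\end{theorem}

\section{Short-time stability of the flow}
\begin{notation}
Let $C_b^r$ be the space of $C^r$ functions $\MM\to\C$ that are bounded together with their derivatives up to order $r$. Call $Y\in\MM$ \emph{small} if $\|Y\|_1\leq8d^{-1/2}$. Thus two switchings change $H(0)$ by a small matrix. For $f\in C_b^2$ put
\[
f^\sharp(H)=\sup_{Y\ \mathrm{small}}\ \max_{i,j,k,l}|\partial_{ij}\partial_{kl}f(H+Y)|.
\]
Finally, let
\[
v_0=\frac{(1-p)N}{(M-1)(N-1)},\qquad v_t=e^{-t}v_0+(1-e^{-t})v.
\]
By \eqref{eq:standing}, $v_t\asymp1/N$ uniformly in $t$.
\end{notation}

\begin{prop}\label{prop:ibp}
For $f\in C_b^2$ and $t\geq0$, with all functions evaluated at $H(t)$,
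\[
\E[H_{ij}f]=v_t\,\E[\partial_{ij}f]+O\Big(\frac{\E f^\sharp}{N\sqrt d}\Big).
\]
\end{prop}

Before proving this we derive the stability estimate. Let $v=1/M$, so that $|v-v_t|\leq|v-v_0|\lesssim p/N$. For $F\in C_b^3$, apply the proposition to $f=\partial_{ij}F$ in each of the $MN$ terms of \eqref{eq:generator}. This gives
\begin{align}
\Big|\frac{\dd}{\dd t}\E F(H(t))\Big|\lesssim N\big(d^{-1/2}+p\big)\max_{i,j}\E\big[F^\sharp(H(t))+(\partial_{ij}F)^\sharp(H(t))\big]. \label{eq:stability}
\end{align}

\subsection{An exact identity}
Let $t=0$ and fix $i,j$. For the rest of this section, $k,k'$ range over the rows other than $i$, and $l,l'$ over the columns other than $j$. Define the nonnegative weights
\[
\omega_l=(1-A_{ij})A_{il},\qquad \omega_{kl}=\omega_l\,\frac{A_{kj}(1-A_{kl})}{\sum_{k'}A_{k'j}(1-A_{k'l})},
\]
with $\omega_{kl}=0$ if $\omega_l=0$. If $\omega_l=1$, the denominator is positive because columns $j$ and $l$ have equal sums. We have
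\begin{align}
\sum_k\omega_{kl}=\omega_l,\qquad\sum_l\omega_l=(1-A_{ij})d_b\leq d. \label{eq:weights}
\end{align}

Apply Lemma \ref{lem:exchange} to the columns $j,l$ and the set of rows $\{i\}$, and let $H'$ be the normalization of $A'$. For any function $g$,
\[
\E[A_{ij}(1-A_{il})g(H)]=\E[A'_{ij}(1-A'_{il})g(H')]=\E[\omega_l\,g(H')].
\]
Given $A$ with $\omega_l=1$, the construction matches row $i$ with row $k$ with probability $\omega_{kl}$, and then $A'=A+\xi_{ij}^{kl}$. Moreover,
\[
A_{ij}-p=\frac1N\sum_l(A_{ij}-A_{il})=\frac1N\sum_l\big(A_{ij}(1-A_{il})-\omega_l\big).
\]
Combining these facts,
\begin{align}
\E[(A_{ij}-p)g(H)]=\frac1N\sum_{k,l}\E\Big[\omega_{kl}\big(g(H+d^{-1/2}\xi_{ij}^{kl})-g(H)\big)\Big]. \label{eq:exact}
\end{align}

\subsection{Proof of Proposition \ref{prop:ibp}}
First let $t=0$. Write $\mathscr E=N^{-1}d^{-1/2}\E f^\sharp$ and $g_{kl}=(\partial_{kj}-\partial_{kl})f$, and define $g_{il}$ in the same way. By \eqref{eq:exact}, Taylor's formula and \eqref{eq:weights},
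\begin{align}
\E[H_{ij}f]=\frac1{Nd}\sum_{k,l}\E\big[\omega_{kl}(g_{il}-g_{kl})\big]+O(\mathscr E). \label{eq:taylor}
\end{align}
We now average out $k$ and then $l$, in order to use \eqref{eq:zerosum}.

Apply Lemma \ref{lem:exchange} to the rows $k,k'$ and the set of columns $\{j,l\}$. The weight $\omega_{kl}$ depends only on these two columns, so $\omega_{kl}(A')=\omega_{k'l}(A)$. Since $H'-H$ is small,
\[
\E[\omega_{kl}\,g_{kl}]=\E\big[\omega_{k'l}\big(g_{kl}+O(d^{-1/2}f^\sharp)\big)\big].
\]
Average over $k'$ and sum over $k$. By \eqref{eq:zerosum} we have $\sum_kg_{kl}=-g_{il}$, so
\[
\sum_k\E[\omega_{kl}\,g_{kl}]=\E\Big[\omega_l\Big(-\frac{g_{il}}{M-1}+O(d^{-1/2}f^\sharp)\Big)\Big].
\]
Thus \eqref{eq:taylor} becomes
\[
\E[H_{ij}f]=\frac{M}{(M-1)Nd}\sum_l\E\big[\omega_l(\partial_{ij}f-\partial_{il}f)\big]+O(\mathscr E).
\]

Next apply Lemma \ref{lem:exchange} to the columns $l,l'$ and the set of rows $\{i\}$, so that $\omega_l(A')=\omega_{l'}(A)$. The same averaging, now with $\sum_l\partial_{il}f=-\partial_{ij}f$, gives
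\[
\sum_l\E[\omega_l\,\partial_{il}f]=d_b\,\E\Big[(1-A_{ij})\Big(-\frac{\partial_{ij}f}{N-1}+O(d^{-1/2}f^\sharp)\Big)\Big].
\]
Since $Md_b=Nd$, we arrive at
\[
\E[H_{ij}f]=\frac N{(M-1)(N-1)}\E\big[(1-A_{ij})\partial_{ij}f\big]+O(\mathscr E).
\]
Finally, \eqref{eq:exact} with $g=\partial_{ij}f$ shows that $|\E[(A_{ij}-p)\partial_{ij}f]|\leq4pd^{-1/2}\E f^\sharp$. We may therefore replace $1-A_{ij}$ by $1-p$, which proves the case $t=0$.

For $t>0$ we have $H(t)=e^{-t/2}H(0)+W$. Here $W$ is an independent centered Gaussian vector in $\MM$ whose covariance is $(1-e^{-t})v$ times the identity. Condition on $W$ and apply the case $t=0$ to $f(e^{-t/2}\,\cdot+W)$. This gives
\[
\E[e^{-t/2}H_{ij}(0)f]=e^{-t}v_0\,\E[\partial_{ij}f]+O\big(N^{-1}d^{-1/2}\E f^\sharp\big),
\]
with $f$, $\partial_{ij}f$ and $f^\sharp$ evaluated at $H(t)$. Gaussian integration by parts gives $\E[W_{ij}f]=(1-e^{-t})v\,\E[\partial_{ij}f]$. Adding the two identities completes the proof. \qed

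\section{The Green's function along the flow}
\subsection{Aside on deterministic inequalities}
Let $P$ be the orthogonal projection of $\R^{M+N}$ onto the vectors that sum to zero on each color. Then $PX=XP=X$. For $z=E+\ii\eta\notin\R$ define
\[
G(z)=P(X-z)^{-1},\qquad\Gamma(z)=\Gamma(z;H)=1+\max_{x,y}|G_{xy}(z)|\leq1+|\eta|^{-1}.
\]
The matrix $G$ is symmetric and satisfies
\begin{align}
XG=P+zG,\qquad\partial_{ij}G_{xy}=-G_{xi}G_{jy}-G_{xj}G_{iy},\qquad\sum_x|G_{xy}|^2=\frac{\im G_{yy}}\eta\leq\frac\Gamma{|\eta|}. \label{eq:G}
\end{align}
In particular, every derivative of order $r$ of $G_{xy}$ is $O(\Gamma^{r+1})$. The two diagonal blocks of $XG$ have the same trace, so
\begin{align}
\sum_{i,j}H_{ij}G_{ij}=M-1+z\sum_iG_{ii}=N-1+z\sum_jG_{jj}. \label{eq:traces}
\end{align}

\begin{lemma}\label{lem:det}
Let $z=E+\ii\eta$ with $\eta>0$.
\begin{itemize}
\item[(a)] If $z'\notin\R$ and $|z'-z|\leq2\eta$, then $\Gamma(z')\leq13\,\eta\,\Gamma(z)/|\im z'|$.
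\item[(b)] If $\Gamma(z;H)\leq\sqrt d/32$ and $Y$ is small, then $\Gamma(z;H+Y)\leq2\Gamma(z;H)$.
\end{itemize}
\end{lemma}

\begin{proof}
With $G=G(z)$, the resolvent identity gives $G(z')=G+(z'-z)G^2+(z'-z)^2G\,G(z')\,G$. By the last part of \eqref{eq:G}, $\Gamma(z')\leq(3+4\eta/|\im z'|)\Gamma(z)$. Since $|\im z'|\leq3\eta$, this proves (a). For (b), write $\Gamma'=\Gamma(z;H+Y)$. The resolvent identity gives $\Gamma'\leq\Gamma+2\|Y\|_1\Gamma\Gamma'\leq\Gamma+\Gamma'/2$.
\end{proof}

\subsection{Boundedness of the entries}
An event holds \emph{with high probability} if its complement has probability $O(N^{-q})$ for every fixed $q$.

\begin{prop}\label{prop:bound}
There is a constant $K=K(\kappa,C_0)\geq2$ with the following property. Fix $0<\delta\leq\tau/16$. For each $t\geq0$, $\kappa\leq|E|\leq1/\kappa$ and $N^{-1+16\delta}\leq\eta\leq1$, we have $\Gamma(E+\ii\eta;H(t))\leq K$ with high probability.
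\end{prop}

\begin{proof}
Put $z=E+\ii\eta$, $s_b=v_t\sum_iG_{ii}$ and $s_w=v_t\sum_jG_{jj}$, and define
\[
Z_{iy}=P_{iy}+(z+s_w)G_{iy},\qquad Z_{jy}=P_{jy}+(z+s_b)G_{jy}.
\]

\emph{Step 1: if $|Z_{xy}|\leq1/4$ for all $x,y$, then $\Gamma\leq K$.}
Let $g=M^{-1}\sum_iG_{ii}$. Averaging $Z_{ii}$ over $i$ and using $P_{ii}=1-1/M$ gives
\[
\tfrac12\leq|(z+s_w)g|\leq2.
\]
By \eqref{eq:traces}, $z+s_w=Mv_tg+O(1)$, and $Mv_t\asymp1$. The upper bound therefore forces $g=O(1)$. The lower bound then gives $|z+s_w|\gtrsim1$, so $|G_{iy}|\leq2/|z+s_w|=O(1)$. The same argument applies to $G_{jy}$. The constants depend only on $\kappa$ and $C_0$, and this defines $K$.

\emph{Step 2: if $\Gamma\leq13KN^\delta$ with high probability, then $\Gamma\leq K$ with high probability.}
Let $Z=Z_{iy}$, fix an integer $q\geq2$ and put $Q=Z^{q-1}\overline Z{}^{\,q}$. By \eqref{eq:G},
\[
Z=\sum_jH_{ij}G_{jy}+s_wG_{iy}.
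\]
Insert this in $\E|Z|^{2q}=\E[ZQ]$ and apply Proposition \ref{prop:ibp} to $f=G_{jy}Q$. The term $-G_{jj}G_{iy}$ of $\partial_{ij}G_{jy}$ cancels $s_wG_{iy}$, and we are left with
\begin{align}
\E|Z|^{2q}=v_t\sum_j\E\big[G_{jy}(\partial_{ij}Q-G_{ij}Q)\big]+O\Big(d^{-1/2}\max_j\E(G_{jy}Q)^\sharp\Big). \label{eq:moment}
\end{align}
For $0\leq r\leq2$, derivatives of order $r$ of $Z$ are $O(\Gamma^{r+2})$. Those of $Q$ are therefore $O(\Gamma^{r+4}|Z|^{2q-3})$, because at most two of its $2q-1$ factors are differentiated. Hence
\[
\partial_{ij}Q-G_{ij}Q=O(\Gamma^5|Z|^{2q-3}),
\]
and the second derivatives of $G_{jy}Q$ are $O(\Gamma^7|Z|^{2q-3})$. These bounds are multiplied in \eqref{eq:moment} by the factors
\[
v_t\sum_j|G_{jy}|\lesssim\sqrt{\Gamma/(N\eta)}\leq\Gamma N^{-8\delta},\qquad d^{-1/2}\leq N^{-8\delta},
\]
where we used Cauchy--Schwarz and \eqref{eq:G}.

On the event $\Gamma\leq13KN^\delta$, a small perturbation of $H$ at most doubles $\Gamma$, by Lemma \ref{lem:det}(b). It therefore changes $Z$ by $O(d^{-1/2}N^{3\delta})=O(N^{-\delta})$. The complementary event contributes less than any power of $N$, since $\Gamma\leq2N$ for every matrix. Thus \eqref{eq:moment} yields
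\[
\E|Z|^{2q}\lesssim N^{-\delta}\,\E\big(|Z|+N^{-\delta}\big)^{2q-3}.
\]
By H\"older's inequality, $(\E|Z|^{2q})^{1/(2q)}\lesssim N^{-\delta/3}$. The same argument, summing over $i$, applies to $Z_{jy}$. As $q$ is arbitrary, Markov's inequality and a union bound show that the hypothesis of Step 1 holds with high probability.

\emph{Step 3: induction on the scale.}
Let $\eta_r=\max(\eta,N^{-r\delta})$. At $\eta_0=1$ we have $\Gamma\leq2\leq K$. If $\Gamma(E+\ii\eta_r)\leq K$ with high probability, then Lemma \ref{lem:det}(a) gives the hypothesis of Step 2 at $\eta_{r+1}$. We reach $\eta$ after at most $\lceil1/\delta\rceil$ steps.
\end{proof}

\section{Proof of Theorems \ref{thm:rate} and \ref{thm:main}(i)}
\subsection{A preliminary estimate}
Fix $L\geq1$. For $t\geq0$ and $\kappa\leq|E|\leq1/\kappa$, let
\[
\Lambda=\sup\big\{|\im w|\,\Gamma(E+w/N;H(t)+Y):\ w\notin\R,\ |w|\leq L,\ Y\text{ small}\big\}.
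\]
Apply Proposition \ref{prop:bound} at $\eta=N^{-1+16\delta}$, then part (b) of Lemma \ref{lem:det}, and then part (a). This shows that $\Lambda\leq26KN^{16\delta}$ with high probability. We always have $\Lambda\leq N+L$, and $\delta$ is arbitrarily small. Hence
\begin{align}
\E\Lambda^q\lesssim N^\e\qquad\text{for all fixed }q,\e>0. \label{eq:Lambda}
\end{align}

\subsection{Proof of Theorem \ref{thm:rate}}
By inclusion--exclusion, a sum over distinct indices is a finite linear combination of unrestricted sums, whose test functions are restrictions of $\varphi$ to diagonals. It therefore suffices to treat
\[
F(H)=\sum_{a_1,\dots,a_n}\varphi\big(N(\lambda_{a_1}-E),\dots,N(\lambda_{a_n}-E)\big).
\]
Zero eigenvalues do not contribute for large $N$, so we let $\lambda_a$ run over the eigenvalues of $X$ on the range of $P$.

We use the Helffer--Sj\"ostrand representation. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$. For $\psi\in C_c^\infty(\R)$, put $\tilde\psi(u+\ii h)=\chi(h)\sum_{r=0}^4\psi^{(r)}(u)(\ii h)^r/r!$. Then $\bar\partial\tilde\psi(w)=O(|\im w|^4)$, and the Cauchy--Pompeiu formula reads $\psi(u)=\pi^{-1}\int_\C\bar\partial\tilde\psi(w)(u-w)^{-1}\,\dd^2w$. Applying this to each variable of $\varphi$ and summing over the eigenvalues gives
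\[
F(H)=\int_{\C^n}\Phi(w)\prod_{r=1}^n\frac1N\Tr G\Big(E+\frac{w_r}N\Big)\,\dd^{2n}w,\qquad|\Phi(w)|\lesssim\|\varphi\|_{C^{5n}}\prod_{r=1}^n|\im w_r|^4.
\]
Here $\Phi$ is supported in $\{\max_r|w_r|\leq L\}$, where $L$ depends only on the support of $\varphi$.

By \eqref{eq:G}, the $r$-th factor of the product and its derivatives up to order three are $O(\Gamma(E+w_r/N)^4)$. The decay of $\Phi$ compensates for these powers. Hence $F\in C_b^3$ and, at $H(t)$,
\[
F^\sharp+(\partial_{ij}F)^\sharp\lesssim\Lambda^{4n}.
\]
Now \eqref{eq:stability} and \eqref{eq:Lambda} give $|\frac{\dd}{\dd t}\E F(H(t))|\lesssim N^{1+\e}(d^{-1/2}+p)$. Integrating in time and using $d\geq d_b$ proves the claim for $X$.

For $X_*$ we may assume $E>0$. The positive eigenvalues of $X_*$ are the squares of the positive eigenvalues of $X$. Therefore
\begin{align}
\Sigma_{\varphi,E}(X_*)=\Sigma_{\varphi_N,\sqrt E}(X),\qquad\varphi_N(u)=\varphi\Big(\big(2\sqrt E\,u_r+u_r^2/N\big)_{r=1}^n\Big)\prod_{r=1}^n\mathbf 1_{u_r>-N\sqrt E}. \label{eq:square}
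\end{align}
For large $N$ the functions $\varphi_N$ are smooth, with uniformly bounded supports and $C^{5n}$ norms. So the claim for $X$ implies the claim for $X_*$. \qed

\subsection{Proof of Theorem \ref{thm:main}(i)}
Since $d_b\leq N^{2/3}$, we have $d_b/N\leq d_b^{-1/2}\leq D^{-1/2}$. Apply Theorem \ref{thm:rate} with $\e=\zeta/2$ and with $\kappa^2/2$ in place of $\kappa$. The integrand in Definition \ref{def:coincide} is then $O(N^{-\zeta/2})$ throughout the window, for both $X$ and $X_*$. \qed

\section{Appendix}
\subsection{Unmatched noise and Theorem \ref{thm:main}(ii)}
Nothing above depends on this appendix. When $v\neq1/M$, the dilation in Remark \ref{rem:norm} can exceed the averaging window, so different parts of the spectrum must be compared. We do this by identifying the limit at both times. We use the following special case of \cite[Theorem 1.9]{BH}, with $\beta=1$.

\begin{theorem}[Bourgade--Huang]\label{thm:BH}
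For each $N$ let $\mu_N$ be a finite point process on $\R$, let $c_N\in\R$, and suppose that $s(w)=c_N+\int(u-w)^{-1}\mu_N(\dd u)$ has finite moments of all orders for $w\notin\R$. Write $\Pi=\prod_{r=2}^ns(w_r)$, and let $\Pi_r$ be this product without $s(w_r)$. Suppose that, for every $n\geq1$,
\begin{align}
\E\Big[\big(s(w_1)^2+1+s'(w_1)\big)\Pi+2\sum_{r=2}^n\Pi_r\,\partial_{w_r}\frac{s(w_1)-s(w_r)}{w_1-w_r}\Big]\longrightarrow0 \label{eq:loop}
\end{align}
uniformly for $w_1,\dots,w_n$ in compact subsets of $\C\setminus\R$, with difference quotients extended holomorphically. Then $\mu_N$ converges in distribution, in the vague topology, to the $\mathrm{Sine}_1$ process.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $E=E_N$ be any sequence with $E-E_0\to0$, and put
\[
\theta=\frac E{v_t}-\frac{M-N}E,\qquad R^2=\frac{4N}{v_t}-\theta^2=\frac{M^2}{E^2}\Big(\lambda_+-\frac{E^2}{Mv_t}\Big)\Big(\frac{E^2}{Mv_t}-\lambda_-\Big).
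\]
Since $t\to0$ and $p\to0$, we have $Mv_t\to1$. Hence the positive root $R$ is of order $N$, and its values at times $0$ and $t$ have ratio tending to $1$.

Let $\sigma_1,\dots,\sigma_{N-1}$ be the singular values of $H=H(t)$ on $\mathbf 1^\perp$, and let $\mu_N$ consist of the points $R(\pm\sigma_a-E)$. Set
\[
S(z)=2\sum_jG_{jj}(z)=\sum_{a,\pm}\frac1{\pm\sigma_a-z},\qquad s(w)=\frac{S(E+w/R)+\theta}R,\qquad z_r=E+\frac{w_r}R.
\]
Then $s$ has the form required in Theorem \ref{thm:BH}. The off-diagonal block of $G$ is $H(H^*H-z^2)^{-1}$, so partial fractions give
\[
T(z,z'):=4\sum_{i,j}G_{ij}(z)G_{ij}(z')=\frac{S(z)-S(z')}{z-z'}+\frac{S(z)+S(z')}{z+z'}.
\]
By \eqref{eq:traces}, $S=\Tr G+(M-N)/z$, and hence $\partial_{ij}S=-2\partial_zG_{ij}$.

Apply Proposition \ref{prop:ibp} to $f=G_{ij}(z_1)\Pi$, sum over $i,j$ and multiply by $4/(v_tR^2)\asymp1/N$. Using \eqref{eq:traces} for the main terms and \eqref{eq:Lambda} for the error, we get
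\begin{multline*}
\frac1{R^2}\E\Big[\Big(S(z_1)^2+2\Big(\frac{z_1}{v_t}-\frac{M-N}{z_1}\Big)S(z_1)+\frac{4(N-1)}{v_t}+T(z_1,z_1)\Big)\Pi\\
+2\sum_{r=2}^n\Pi_r\,\partial_{w_r}T(z_1,z_r)\Big]=O(N^\e d^{-1/2}).
\end{multline*}
Here $S(z_r)=O(N\Lambda)$, and the coefficient of $2S(z_1)$ is $\theta+O(1)$. So the first three terms, divided by $R^2$, sum to $s(w_1)^2+1+O(\Lambda/N)$. Also
\[
\frac{T(z_1,z_r)}{R^2}=\frac{s(w_1)-s(w_r)}{w_1-w_r}+O(\Lambda/N),
\]
and by Cauchy's estimate this may be differentiated in $w_r$. Together with \eqref{eq:Lambda}, this proves \eqref{eq:loop}. Thus $\mu_N$ converges to $\mathrm{Sine}_1$, both at time $t$ and at time $0$.

It remains to pass to expectations. For $q\geq2$, take $w_1=\ii$ and $\Pi=s(\ii)^{q-2}s(-\ii)^q$ in \eqref{eq:loop}. Both $s'(\ii)$ and the differentiated quotients are bounded in modulus by $\int(1+u^2)^{-1}\mu_N(\dd u)=\im s(\ii)$. Hence $\E|s(\ii)|^{2q}\lesssim1+\E|s(\ii)|^{2q-1}$, so every moment of $s(\ii)$ is bounded in $N$. The same then holds for $\mu_N([-L,L])\leq(1+L^2)\im s(\ii)$.

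The sum of a compactly supported continuous function over distinct $n$-tuples of points is a vaguely continuous functional of the configuration. By these moment bounds, its expectation under $\mu_N$ converges to its expectation under $\mathrm{Sine}_1$. This remains true for a uniformly convergent sequence of test functions with a common compact support. Along any subsequence on which $R/N$ and $E$ converge, $\E\Sigma_{\varphi,E}(X(t))$ and $\E\Sigma_{\varphi,E}(X(0))$ therefore have the same limit. By \eqref{eq:square}, applied with $|E|$, so do the corresponding statistics of $X_*$ at $E^2$. The sequence $E_N$ was arbitrary, so the differences tend to zero uniformly over the averaging windows.
\end{proof}

\end{document}
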